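\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\EQgc}{\ensuremath{\mathrm{EQ1}^{c}_{g}}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}

\title{Connected Near-Equitable Allocation of Goods and Chores on a Cycle\\
for Globally Nonnegative Subadditive Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study equitable allocation of indivisible goods and chores when valuations need be neither additive nor monotone. Suppose that each agent's valuation is subadditive on disjoint sets and nonnegative on the set of all items. We prove that, for any number of agents and any arrangement of the items on a cycle, there is an allocation into (possibly empty) arcs that is \emph{equitable up to one good and one chore}: every inequality is resolved by removing at most one end item from each of the two bundles. For $n$ agents and $m$ items, such an allocation can be found in polynomial time with $O(nm^2)$ value queries. In the limit, continuous valuations satisfying the same assumptions admit an exactly equitable connected division of a pie. The cycle cannot be replaced by a path, even for three additive agents with positive, unequal totals. Without connectivity, we obtain the stronger guarantee EQ1 for three agents. EQ1 for four or more subadditive agents remains open.
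\end{abstract}

\section{Introduction}

An estate contains debts as well as assets, and a duty roster contains shifts that one person wants and another would rather avoid. A division of such a mixture is \emph{equitable} if all agents derive the same value from their own shares. With indivisible items, one asks for this only up to the removal of a few items. Equitability up to one item (EQ1) can always be achieved for additive goods and for additive chores \cite{GMT,FSVX19,FSVX20}.

Hosseini and Sethia \cite{HS} showed that mixtures are different. If one agent likes everything and another dislikes everything, EQ1 can fail. They asked whether \emph{normalization}, that is, agreement on the value of the whole set, removes the obstacle. Hosseini, HV, Sethia and Yadav \cite{HHSY} proved that a nonnegative value for the whole set suffices for additive and even submodular valuations, but not for general ones. They left subadditive valuations open. This class includes every valuation obtained by subtracting an additive cost from a subadditive reward.

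A parallel line of work obtains \emph{connected} shares. When no bundle has negative value, a fixed-point argument gives a nearly equitable division of a line, and dynamic programming finds it \cite{BSV,BV,BLV}. Connectivity is useful here even when it is not a requirement, because a line has only quadratically many intervals to query. For mixtures, however, the line is the wrong shape.

\begin{example}\label{ex:main}
The interval $[0,4]$ is to be divided among three agents with the following value densities, where $K$ is large.
\begin{center}
\begin{tabular}{c|rrrr|r}
 & $[0,1]$ & $[1,2]$ & $[2,3]$ & $[3,4]$ & total\\ \hline
agent 1 & $2$ & $-2$ & $-2$ & $3$ & $1$\\
agent 2 & $-1$ & $3$ & $3$ & $-2$ & $3$\\
agent 3 & $K$ & $K$ & $K$ & $K$ & $4K$
\end{tabular}
\end{center}
In an equitable division, agent 3 receives almost nothing and the common value is nonnegative. But the only single cuts that equalize agents 1 and 2 give them both $-1$ or both $-2$. So no division into three intervals is equitable (Theorem~\ref{thm:path}). Now join the two ends of the interval. Agent 2 can take $[1/4,5/4]$, agent 1 the complementary arc, and agent 3 nothing. All three then have value $0$.
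\end{example}

We show that joining the ends always suffices for subadditive agents who value the whole nonnegatively.

\subsection{Our Contributions}

Call a valuation \emph{admissible} if it is subadditive and nonnegative on the whole set, or if it is nonnegative on every set. An instance may contain agents of both kinds. Table~\ref{tab:summary} places our results next to earlier ones.

\paragraph{Any number of agents.}
For admissible valuations, and any cyclic orders of the items and of the agents, there is a connected allocation that is equitable up to one good and one chore (\EQgc). It can be computed in polynomial time (Theorem~\ref{thm:main}). We know of no earlier polynomial-time guarantee with a bounded number of removals for three or more arbitrary agents in this class, even without connectivity. The theorem also gives connected \EQgc\ allocations on a cycle for every normalized additive mixture (Corollary~\ref{cor:main}).

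\paragraph{Pies and cakes.}
Continuous admissible valuations admit an exactly equitable connected division of a pie (Theorem~\ref{thm:pie}). On a line, this means that at most one agent needs two pieces, namely the two ends. That exception cannot be avoided for any $n\ge3$, even for additive valuations with positive totals (Theorem~\ref{thm:path}).

\paragraph{Three agents.}
If connectivity is not required, three agents with admissible valuations always have an EQ1 allocation (Theorem~\ref{thm:three}). This settles the smallest open number of agents in the question of \cite{HHSY}. We do not settle that question for $n\ge4$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llllll@{}}
\toprule
Valuations & Agents & Guarantee & Connected & Poly.\ time & Reference\\ \midrule
arbitrary & 2 & EQ1 & path & yes & \cite{HHSY}\\
submodular & any & EQ1 & -- & yes & \cite{HHSY}\\
nonnegative & any & EQ1 & -- & -- & \cite{HHSY}\\
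identical subadditive & any & EQ1 & -- & -- & \cite{HHSY}\\
nonnegative & any & \EQgc & path & yes & \cite{BLV}\\ \midrule
subadditive or nonnegative & any & \EQgc & cycle & yes & Theorem~\ref{thm:main}\\
subadditive or nonnegative & 3 & EQ1 & -- & -- & Theorem~\ref{thm:three}\\
\bottomrule
\end{tabular}
\caption{Guarantees when every agent values the whole set nonnegatively. A dash means that the property is not claimed here.}
\label{tab:summary}
\end{table}

\subsection{Related Work}

\paragraph{Connected equitable division.}
Connected equitable cake divisions exist for nonnegative measures \cite{CDP,Cheze} and for identical continuous valuations of either sign \cite{AK}. Bhaskar, Sricharan and Vaish \cite{BSV} use Sperner's lemma to treat nonnegative valuations and several classes with negative values. For normalized measures, necklace splitting gives a disconnected equitable division with $n(n-1)$ cuts \cite{Alon}. Misra et al.\ \cite{MSVV} study connected EQ1 allocations of goods on a path.

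\paragraph{Non-monotone valuations.}
The closest result to our main theorem is by Bil\`o, Loebl and Vinci \cite{BLV}. We use their notion \EQgc. They obtain it on a path, in polynomial time, when valuations are all nonnegative or all nonpositive. They also obtain connected EQ1 for three such agents, and show that two removals can be necessary on a path with four agents. Barman and Verma \cite{BV} prove envy-freeness up to three additions or removals for globally nonnegative subadditive valuations. Their equitability results require nonnegative valuations or identical subadditive ones.

\paragraph{Techniques.}
Combining Sperner's lemma with dynamic programming follows \cite{BLV}, and Lemma~\ref{lem:arcs}(a) plays the role of their median-based rounding. Our labeling is Kuhn's cubical form of Sperner's lemma \cite{Kuhn}. The new ingredient is the treatment of negative values. We rotate allocations around the cycle, so that only negative arcs that travel all the way around can affect the parity count. Subadditivity then places those arcs behind a barrier that only one agent needs to cross.

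\section{Preliminaries}

\paragraph{Setting.}
There are $n\ge2$ agents and a set $M=\{o_1,\dots,o_m\}$ of items. The items lie on a cycle, so their indices are read modulo $m$. Agent $i$ has a valuation $v_i:2^M\to\R$ with $v_i(\emptyset)=0$. Value queries and comparisons take unit time. An allocation $(A_1,\dots,A_n)$ is a partition of $M$ into possibly empty bundles. In a partial allocation, the bundles need not cover $M$.

\paragraph{Valuations.}
A valuation $v$ is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all disjoint $S,T$. This permits negative values. It is \emph{globally nonnegative} if $v(M)\ge0$, and \emph{nonnegative} if $v(S)\ge0$ for all $S$. It is \emph{admissible} if it is nonnegative, or both subadditive and globally nonnegative. An instance is \emph{normalized} if $v_i(M)$ is the same for all agents.

\paragraph{Equitability.}
An allocation is \EQgc\ if, whenever $v_i(A_i)<v_j(A_j)$, we can delete at most one item from each of $A_i$ and $A_j$ to obtain sets with $v_i(A_i')\ge v_j(A_j')$. It is EQ1 if one deletion in total always suffices.

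\paragraph{Arcs.}
The \emph{length} of a pair $(a,b)\in\Z^2$ is $b-a$. A pair of length between $0$ and $m$ is an \emph{arc}. It represents the bundle $\{o_{a+1},\dots,o_b\}$, whose value we write as $v_i(a,b)$. Arcs of length $0$ are \emph{empty} and arcs of length $m$ are \emph{full}. For a nonempty arc, let $L_i(a,b)$ and $U_i(a,b)$ be the minimum and maximum of
\[
v_i(a,b),\qquad v_i(a+1,b),\qquad v_i(a,b-1).
\]
For an empty arc, put $L_i=U_i=0$.

Two pairs are \emph{adjacent} if their difference is $(0,0)$, $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,1)$. Their lengths then differ by at most one. A \emph{walk} is a sequence of arcs in which consecutive arcs are adjacent. A \emph{crossing} is a walk from an empty arc to a full arc. A \emph{loop} is a walk from some $(a,b)$ to $(a+wm,b+wm)$, where $w$ is a nonzero integer. By repeating its translates, we extend a loop to a walk that is infinite in both directions.

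\section{Connected Allocations on a Cycle}

\begin{theorem}\label{thm:main}
Suppose that all valuations are admissible. Then there are integers $x_0\le x_1\le\dots\le x_n=x_0+m$ and a number $\theta\ge0$ such that
\begin{equation}\label{eq:goal}
L_i(x_{i-1},x_i)\le\theta\le U_i(x_{i-1},x_i)\qquad\text{for every agent }i.
\end{equation}
Giving agent $i$ the arc $(x_{i-1},x_i)$ is therefore a connected \EQgc\ allocation, in which only end items need to be removed. It can be computed with $O(nm^2)$ value queries in $O(n^2m^5)$ time.
\end{theorem}

In outline, $n-1$ agents take consecutive arcs worth about $\theta$, and a suitably chosen last agent takes the rest. If the theorem fails, she always gets either too much or too little. At $\theta=0$, we show that she gets too much in an odd number of configurations. This parity persists as $\theta$ rises. It eventually produces a loop of arcs that she values more highly than our choice of her allows.

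\subsection{Barriers}

\begin{lemma}\label{lem:arcs}
\leavevmode
\begin{enumerate}
\item[(a)] If $\alpha$ and $\beta$ are adjacent arcs, then $L_i(\alpha)\le U_i(\beta)$.
\item[(b)] If $v_i$ is subadditive and $x\le y\le z\le x+m$, then $U_i(x,z)\le U_i(x,y)+U_i(y,z)$.
\item[(c)] Every crossing shares an arc with the infinite extension of every loop.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show that the two intervals $[L_i,U_i]$ intersect. This is clear if the arcs are equal or both empty. If one arc arises from the other by deleting an end item, both intervals contain the value of the shorter arc. Otherwise the arcs are $(a,b)$ and $(a+1,b+1)$ with $b>a$, and both intervals contain $v_i(a+1,b)$.

(b) This is an equality if $x=y$ or $y=z$. Otherwise, split each of $(x,z)$, $(x+1,z)$ and $(x,z-1)$ at $y$ and apply subadditivity.

(c) Join distinct adjacent arcs by straight segments. This is a planar triangulation of the strip $0\le b-a\le m$. A crossing joins the two boundary lines, while an extended loop runs from one end of the strip to the other. The two curves meet, and by planarity they share a vertex.
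\end{proof}

Define the \emph{barrier} of agent $i$ to be
\[
c_i=\min_{\text{crossings }W}\ \max_{\alpha\in W}U_i(\alpha)\ \ge 0.
\]
Let $c=\min_i c_i$. Renaming the agents cyclically does not affect the theorem, so assume $c_n=c$. If $c=0$, then $v_n(M)=0$, and giving everything to agent $n$ satisfies \eqref{eq:goal} with $\theta=0$. From now on, assume $c>0$.

For $i<n$, let the \emph{basin} $\Omega_i$ consist of the arcs that can be reached from an empty arc by a walk along which $U_i<c$. The basin is invariant under translation by $(m,m)$ and contains every empty arc. It contains no full arc, because $c\le c_i$.

A basin may contain many arcs of negative value. The next lemma says that they cannot travel around the cycle. It is the only place where the proof uses subadditivity.

\begin{lemma}[Barrier Lemma]\label{lem:barrier}
For $i<n$, the basin $\Omega_i$ contains no loop along which $U_i<0$.
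\end{lemma}

\begin{proof}
This is immediate if $v_i$ is nonnegative, so let $v_i$ be subadditive. Suppose that such a loop exists, and let $(x_s,y_s)_{s\in\Z}$ be its extension. Reversing it if necessary, we have $y_s\to\pm\infty$ as $s\to\pm\infty$. Let $(y'_t,z_t)_{t=0}^{T}$ be a crossing along which $U_i\le c_i$. We will attach negative arcs to the arcs of this crossing, and so produce a strictly lower crossing.

Consider the board $\{-S,\dots,S\}\times\{0,\dots,T\}$, and mark the square $(s,t)$ if $y_s=y'_t$. For large $S$, the integer $y_s-y'_t$ is negative on the left column and positive on the right column. It changes by at most one in each horizontal or vertical step. Thus no path of such steps joins these columns through unmarked squares. The Steinhaus chessboard theorem \cite{KST} states that, in this situation, marked squares join the bottom row to the top row by horizontal, vertical and diagonal steps. Take such a path. If a diagonal step leaves $y_s=y'_t$ unchanged, replace it by a horizontal and a vertical step; the intermediate square is also marked.

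Along this path, consecutive pairs $(x_s,z_t)$ are adjacent. Indeed, a horizontal or vertical step changes only one coordinate, by at most one. In a diagonal step, $y_s=y'_t$ changes by some $\varepsilon\in\{-1,1\}$, and each of $x_s$ and $z_t$ changes by $0$ or $\varepsilon$.

The first pair lies on the extended loop, since $z_0=y'_0$. The last pair has length at least $m$, and all lengths are nonnegative. Stop at the first pair of length $m$. Up to that point, Lemma~\ref{lem:arcs}(b) gives
\[
U_i(x_s,z_t)\le U_i(x_s,y_s)+U_i(y'_t,z_t)<c_i.
\]
The first pair belongs to $\Omega_i$, so we can precede this walk by a walk from an empty arc along which $U_i<c\le c_i$. The result is a crossing along which $U_i<c_i$, a contradiction.
\end{proof}

\subsection{The Labeling}

Let $0=\theta_0<\theta_1<\dots<\theta_r=c$ be all the numbers in $[0,c]$ that occur as some agent's value for some arc. In particular, no value of any $L_i$ or $U_i$ lies strictly between two consecutive $\theta_k$. Consider the region
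\[
P=\{(x_0,\dots,x_{n-1},k)\in\R^{n+1}:\ 0\le k\le r,\quad -1\le x_i-x_{i-1}\le m\ \text{ for }1\le i<n\}.
\]
For an integer point $p\in P$, call $k$ its \emph{level}, put $x_n=x_0+m$, and let $\alpha_i(p)=(x_{i-1},x_i)$ for $1\le i\le n$.

We use the standard Freudenthal--Kuhn triangulation of $\R^{n+1}$. It is cut out by the hyperplanes on which a coordinate, or a difference of two coordinates, is an integer. It therefore triangulates $P$ and the slices of $P$ obtained by fixing $x_0$, $k$ or both at integers. Any two vertices $p,q$ of a simplex differ by a $0/1$ vector or its negative. Hence their levels differ by at most one, and $\alpha_i(p)$ is adjacent to $\alpha_i(q)$ for every $i\le n$.

Say that agent $i<n$ is \emph{short} at a vertex $p$ of level $k$ if
\[
\alpha_i(p)\text{ has length }-1,\qquad\text{or}\qquad \alpha_i(p)\in\Omega_i\ \text{ and }\ U_i(\alpha_i(p))<\theta_k.
\]
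Label $p$ with the least short agent, or with $n$ if no agent is short. The labeling is invariant under translation by $\mu=(m,\dots,m,0)$. It satisfies
\begin{equation}\label{eq:boundary}
x_i-x_{i-1}=-1\ \Rightarrow\ \text{label}\le i,
\qquad
x_i-x_{i-1}=m\ \Rightarrow\ \text{label}\ne i
\qquad(i<n).
\end{equation}
A \emph{door} is an $(n-1)$-dimensional simplex whose vertices carry all $n$ labels. Its \emph{pivot} is the vertex labeled $n$.

\begin{lemma}\label{lem:pivot}
Let $p$ be the pivot of a door, and let $k$ be its level. For every $i<n$, the pair $\alpha_i(p)$ is an arc and $L_i(\alpha_i(p))\le\theta_k\le U_i(\alpha_i(p))$.
\end{lemma}

\begin{proof}
Since $i$ is not short at $p$, the pair $\alpha=\alpha_i(p)$ is an arc. Let $q$ be the vertex of the door labeled $i$, let $k'\le k+1$ be its level, and put $\beta=\alpha_i(q)$.

If $\beta$ has length $-1$, then $\alpha$ is empty and lies in $\Omega_i$. As $i$ is not short at $p$, we have $\theta_k=0$, as required.

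Otherwise $\beta\in\Omega_i$ and $U_i(\beta)<\theta_{k'}$. If $U_i(\alpha)<\theta_k\le c$, then $\alpha\in\Omega_i$ by adjacency, and $i$ would be short at $p$. So $U_i(\alpha)\ge\theta_k$. Also, $L_i(\alpha)\le U_i(\beta)<\theta_{k'}$ by Lemma~\ref{lem:arcs}(a). Since $k'\le k+1$, this implies $L_i(\alpha)\le\theta_k$.
\end{proof}

Thus only agent $n$ can violate \eqref{eq:goal} at a pivot. Her pair $\alpha_n(p)$ has length at most $m$. Call the door
\begin{itemize}
\item \emph{rich} if $\alpha_n(p)$ is an arc with $L_n(\alpha_n(p))>\theta_k$;
\item \emph{poor} if $\alpha_n(p)$ has negative length, or is an arc with $U_n(\alpha_n(p))<\theta_k$.
\end{itemize}
A door of neither kind gives a solution of \eqref{eq:goal}.

\begin{lemma}\label{lem:kind}
No simplex contains both a rich door and a poor door.
\end{lemma}

\begin{proof}
Let $p$, of level $k$, be the pivot of a rich door. Let $q$, of level $k'\le k+1$, be the pivot of another door in the same simplex. Since $L_n(\alpha_n(p))>0$, the arc $\alpha_n(p)$ is nonempty. Hence $\alpha_n(q)$ has nonnegative length and is an arc. By Lemma~\ref{lem:arcs}(a), $U_n(\alpha_n(q))\ge L_n(\alpha_n(p))>\theta_k$. It follows that $U_n(\alpha_n(q))\ge\theta_{k'}$, so the second door is not poor.
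\end{proof}

\subsection{Existence and Computation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose, for a contradiction, that every door is rich or poor. Let $D_k$ be the set of doors in the slice where $x_0=0$ and the level is $k$. We use two facts throughout. Every $n$-dimensional simplex has either zero or two doors among its facets. Also, by \eqref{eq:boundary}, no door lies in a facet $x_i-x_{i-1}=-1$ or $x_i-x_{i-1}=m$ of $P$.

\paragraph{Step 1: $|D_0|$ is odd.}
This is the cubical Sperner lemma, whose short proof we recall. The slice is a box of dimension $d=n-1$ in the coordinates $t_i=x_i-x_{i-1}$. By the usual double count, the number of simplices with labels $1,\dots,d+1$ has the same parity as the number of boundary $(d-1)$-simplices with labels $1,\dots,d$. By \eqref{eq:boundary}, the latter all lie in the face $t_d=-1$. That face has labels at most $d$ and satisfies the same boundary conditions in dimension $d-1$. Induction ends at a single point labeled $1$.

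\paragraph{Step 2: an odd count goes around the cycle.}
Suppose that $D_k$ contains an odd number of doors of one kind. We claim that there is a sequence of doors of that kind, all in level $k$, such that consecutive doors lie in a common simplex and the last is the translate of the first by $w\mu$, with $w\neq0$. Call this a \emph{winding sequence}.

In the $n$-dimensional slice of level $k$, every door is a facet of exactly two $n$-simplices. Form the graph whose nodes are the $n$-simplices containing doors and whose edges are the doors. Modulo translation by $\mu$, this is a finite $2$-regular multigraph, and so a union of cycles. By Lemma~\ref{lem:kind}, all doors on one cycle have the same kind. Some cycle of the given kind therefore contains an odd number of doors from $D_k$.

Lift one traversal of this cycle to the slice. It ends at the translate of its start by some $w\mu$. The interior of each $n$-simplex lies in one slab $jm<x_0<(j+1)m$. The index $j$ changes, by $\pm1$, exactly when we pass through a translate of a door in $D_k$. Hence $w$ is odd, which proves the claim.

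\paragraph{Step 3: $D_0$ contains an odd number of rich doors.}
Otherwise, Steps 1 and 2 give a winding sequence of poor doors in level $0$. Fix $i<n$ and consider the pairs $\alpha_i(q)$, where $q$ runs through the vertices labeled $i$ in this sequence. Consecutive pairs are adjacent. Each has length $-1$, or is an arc of $\Omega_i$ with $U_i<0$. An arc of the second type is nonempty, so the two types are never adjacent. The pairs thus all have the same type. By Lemma~\ref{lem:barrier}, they all have length $-1$.

It follows that every agent $i<n$ has an empty arc at each pivot of the sequence. Agent $n$ then has a full arc, on which $U_n\ge v_n(M)\ge0=\theta_0$. So these doors are not poor, a contradiction.

\paragraph{Step 4: $D_r$ contains an odd number of rich doors.}
Consider the compact $n$-dimensional slice $x_0=0$. Join two of its doors if they are facets of the same $n$-simplex of the slice. The doors in $D_0\cup D_r$ have degree one, and all others have degree two. By Lemma~\ref{lem:kind}, the paths in this graph pair up the rich doors of $D_0\cup D_r$. The claim now follows from Step 3.

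\paragraph{Step 5: the contradiction.}
By Steps 2 and 4, there is a winding sequence of rich doors in level $r$. The arcs of agent $n$ at their pivots form a loop along which $U_n\ge L_n>c$. But $c=c_n$, so there is a crossing along which $U_n\le c$. This contradicts Lemma~\ref{lem:arcs}(c).

We have proved \eqref{eq:goal}. For any two agents $i,j$, it gives $U_i(x_{i-1},x_i)\ge L_j(x_{j-1},x_j)$, which is the \EQgc\ condition with end items.

\paragraph{Computation.}
Query every agent on every arc. The proof provides a solution in which $\theta$ is one of these $O(nm^2)$ values. For each nonnegative candidate $\theta$ and each $x_0\in\{0,\dots,m-1\}$, put $X_0=\{x_0\}$ and compute
\[
X_i=\{y\le x_0+m:\ \text{some }x\in X_{i-1}\text{ has }x\le y\text{ and }L_i(x,y)\le\theta\le U_i(x,y)\}.
\]
A solution with these parameters exists exactly when $x_0+m\in X_n$, and backtracking recovers it. There are $O(nm^3)$ trials, each taking $O(nm^2)$ time.
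\end{proof}

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(a)] Every normalized additive instance on a cycle has a connected \EQgc\ allocation, computable in polynomial time.
\item[(b)] Suppose that the valuations are admissible and all marginal values have absolute value at most $\Lambda$. Then one can compute, in time polynomial in $n$ and $m$, an allocation that is connected on the cycle and in which any two agents' values differ by at most $2\Lambda$.
\end{enumerate}
\end{corollary}

\begin{proof}
Negating all valuations preserves additivity and \EQgc, so in (a) we may assume that the common total is nonnegative. For (b), condition \eqref{eq:goal} puts every agent within $\Lambda$ of $\theta$.
\end{proof}

For comparison, Barman and Verma \cite{BV} obtain a gap of $5\Lambda+1$, with nonempty bundles, for nonnegative or identical subadditive valuations. Their running time is also polynomial in $\Lambda$.

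Global nonnegativity alone does not suffice for \EQgc, even without connectivity.

\begin{example}
There are $12$ items. Agents 1 and 2 value a nonempty set at $-1$ if it has at most $7$ items, and at $1$ otherwise. Agent 3 has $v_3(S)=2|S|$. In an \EQgc\ allocation, agent 3 holds at most one item, and each other agent holds at most one or at least eight. So one of agents 1 and 2 holds at least ten items and the other holds at most one. After the permitted removals, the first still has value $1$ and the second has value at most $0$.
\end{example}

\section{Pies and Cakes}

A \emph{pie valuation} is a continuous function $f$ on $\{(x,y)\in\R^2:x\le y\le x+1\}$ with $f(x,x)=0$ and $f(x+1,y+1)=f(x,y)$. It is admissible if it is nonnegative, or if
\[
f(x,x+1)\ge0\quad\text{and}\quad f(x,z)\le f(x,y)+f(y,z)\qquad\text{for all }x\le y\le z\le x+1.
\]

\begin{theorem}\label{thm:pie}
For any admissible pie valuations $f_1,\dots,f_n$, there are $x_0\le\dots\le x_n=x_0+1$ with
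\[
f_1(x_0,x_1)=\dots=f_n(x_{n-1},x_n)\ge0.
\]
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses only the values of arcs, and uses subadditivity only to split an arc in two. It therefore applies to $v_i(a,b)=f_i(a/m,b/m)$ for every $m$. By uniform continuity, we obtain divisions with $x_0\in[0,1]$ in which all values are within $o(1)$ of some $\theta^{(m)}\ge0$ as $m\to\infty$. The limit of a convergent subsequence is the required division.
\end{proof}

For example, let the agents value an interval by finite atomless signed measures whose totals are all nonnegative or all nonpositive. Joining the ends gives an equitable division with at most $n$ cuts. Each agent receives an interval, except that one agent may receive a prefix and a suffix. We now show that this exception is necessary.

\begin{theorem}\label{thm:path}
Let $n\ge3$.
\begin{enumerate}
\item[(a)] There are $n$ additive valuations on an interval, all with positive total, such that in every connected division two agents' values differ by at least $1/10$.
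\item[(b)] For every $k$, there are $n$ additive valuations on a path of items, all with positive total, such that every connected allocation has an inequality that survives the removal of up to $k$ items from each bundle.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take Example~\ref{ex:main} with $K=200n$ and $n-2$ copies of agent 3. Let $F_i(x)$ be agent $i$'s value for $[0,x]$. Note that $F_1(x)+F_2(x)=x$.

Suppose that all values in a connected division differ by less than $1/10$. Agents 1 and 2 then have values greater than $-1/10$. Agent 1 values every interval at most $3$, so agents $3,\dots,n$ hold total length less than $4n/K=1/50$. Extend the intervals of agents 1 and 2 until they partition $[0,4]$, with a cut at $x$. Each of their values changes by at most $3/50$. The new values satisfy $u_1>-1/5$ and $|u_1-u_2|<3/10$.

If agent 2 is on the left, then $u_2-u_1=x-1$. So $|x-1|<3/10$ and $u_1=1-F_1(x)<-2/5$. If agent 1 is on the left, then $u_1-u_2=x-3$. So $|x-3|<3/10$ and $u_1=F_1(x)<-1$. Both cases contradict $u_1>-1/5$.

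(b) Replace each unit segment by $q$ items, each worth the density of that segment. By (a), every connected allocation has a gap of at least $q/10$. Every item has absolute value at most $K$, so it suffices to take $q>20kK$.
\end{proof}

\section{EQ1 Allocations for Three Agents}

We now drop connectivity and ask for a single removal.

\begin{theorem}\label{thm:three}
Three agents with admissible valuations always have an EQ1 allocation.
\end{theorem}

\begin{proof}
We construct a two-dimensional grid of allocations and show that one of them is EQ1.

\paragraph{The grid.}
For an admissible $v$, every set $S$ contains a set $T$ such that $v(T)\ge v(S)$ and all subsets of $T$ have nonnegative value. If $v$ is nonnegative, take $T=S$. If $v$ is subadditive, take a most valuable subset $T$ of $S$. Then $v(Z)\ge v(T)-v(T\setminus Z)\ge0$ for every $Z\subseteq T$.

Choose a partial allocation that maximizes the minimum value $\tau\ge0$ and, subject to this, the number of agents with value greater than $\tau$. Rename the agents so that agent 3 has value $\tau$. For $i=1,2$, take a set $T$ as above inside agent $i$'s bundle and order its items. Stop at the first prefix of value greater than $\tau$ if her bundle is worth more than $\tau$, and at the first prefix of value at least $\tau$ otherwise. Let $C_i(0)=\emptyset,\dots,C_i(\ell_i)$ be the prefixes up to that point, and put $f_i(t)=v_i(C_i(t))$.

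At the point $(s,t)$ of the grid $\{0,\dots,\ell_1\}\times\{0,\dots,\ell_2\}$, agent 1 receives $C_1(s)$, agent 2 receives $C_2(t)$, and agent 3 receives all other items. Write $h(s,t)$ for agent 3's value. Then
\begin{equation}\label{eq:grid}
0\le f_i(t)\le\tau\ \ (t<\ell_i),\qquad f_i(\ell_i)\ge\tau,\qquad h(0,0)\ge0,\qquad h(\ell_1,\ell_2)\le\tau.
\end{equation}
The last inequality holds because otherwise one more agent would have value greater than $\tau$.

\paragraph{Labels.}
Suppose that no grid allocation is EQ1. Label each point with an ordered pair $ij$ that witnesses this, where $i$ is the richer agent. Thus
\begin{equation}\label{eq:violation}
v_i(A_i')>v_j(A_j)\qquad\text{and}\qquad v_i(A_i)>v_j(A_j'),
\end{equation}
whenever a primed bundle arises by deleting at most one item. Number the labels
\[
31,\ 32,\ 12,\ 13,\ 23,\ 21\qquad\text{as}\qquad 0,\ 1,\ 2,\ 3,\ 4,\ 5,
\]
so that the numbers of $ij$ and $ji$ differ by $3$.

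Neighboring points cannot carry $ij$ and $ji$. (This observation also underlies the two-agent algorithm of \cite{HHSY}.) Indeed, their allocations differ in the owner of one item. Deleting that item gives the same partial allocation from both, and \eqref{eq:violation} would make each of $i,j$ strictly richer than the other. So each directed grid edge has a unique \emph{increment} in $\{-2,\dots,2\}$ that is congruent modulo $6$ to the change in the label's number.

\paragraph{The boundary.}
By \eqref{eq:grid}, the point $(0,0)$ has label $31$ or $32$, and $(\ell_1,\ell_2)$ has label $13$ or $23$. Call their numbers $\lambda_0$ and $\lambda_1$.

Follow the boundary from $(0,0)$ through $(\ell_1,0)$ to $(\ell_1,\ell_2)$, and let $p\to q$ be an edge on the way. Regard $f_1,f_2$ as functions on the grid. By \eqref{eq:grid}, we have $f_2(p)\le\min\{f_1(p),f_1(q)\}$, so $p$ is not labeled $21$. If $p$ is labeled $23$, then $h(q)<f_2(p)\le f_1(q)$, so $q$ is not labeled $31$. If $p$ is labeled $31$, then $h(q)>f_1(p)\ge f_2(p)$, so $q$ is not labeled $23$. The numbers on this route thus lie in $\{0,\dots,4\}$, and no edge joins $0$ and $4$. The increments sum to $\lambda_1-\lambda_0$.

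Symmetrically, the route through $(0,\ell_2)$ avoids the label $12$ and has no edge between $32$ and $13$. Writing the numbers $0,1$ as $6,7$, we see that its increments sum to $\lambda_1-(\lambda_0+6)$.

The counterclockwise sum around the boundary is therefore $6$. It equals the total of the counterclockwise sums around all unit squares (which is zero if there are none). Lemma~\ref{lem:square} in the appendix shows that none of those sums is positive, a contradiction.
\end{proof}

\section{Conclusion}

For subadditive agents who value the whole nonnegatively, near-equitability can be achieved with connected shares on a cycle, in polynomial time. The corresponding statement on a path is false. Our theorems make no promise of efficiency: as in Example~\ref{ex:main}, the common value may be zero and some shares may be empty.

Two questions remain. First, does EQ1 always exist for four or more globally nonnegative subadditive agents when connectivity is not required? Second, the agents in Theorem~\ref{thm:path} have different totals. Does an interval always have a connected equitable division when the agents have atomless signed measures with \emph{equal} totals?

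\begin{thebibliography}{99}
\bibitem{Alon} N.~Alon. Splitting necklaces. \emph{Advances in Mathematics} 63, 1987.
\bibitem{AK} S.~Avvakumov and R.~Karasev. Equipartition of a segment. \emph{Mathematics of Operations Research} 48, 2023.
\bibitem{BV} S.~Barman and P.~Verma. Fair division beyond monotone valuations with applications to equitable graph partitioning. arXiv:2501.14609.
\bibitem{BSV} U.~Bhaskar, A.~R.~Sricharan and R.~Vaish. Connected equitable cake division via Sperner's lemma. \emph{Information Processing Letters}, 2025.
\bibitem{BLV} V.~Bil\`o, M.~Loebl and C.~Vinci. Approximately envy-free and equitable allocations of indivisible items for non-monotone valuations. arXiv:2503.05695. Preliminary version in AAAI 2026.
\bibitem{CDP} K.~Cechl\'arov\'a, J.~Dobo\v{s} and E.~Pill\'arov\'a. On the existence of equitable cake divisions. \emph{Information Sciences} 228, 2013.
\bibitem{Cheze} G.~Ch\`eze. Existence of a simple and equitable fair division: a short proof. \emph{Mathematical Social Sciences} 87, 2017.
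\bibitem{FSVX19} R.~Freeman, S.~Sikdar, R.~Vaish and L.~Xia. Equitable allocations of indivisible goods. IJCAI 2019.
\bibitem{FSVX20} R.~Freeman, S.~Sikdar, R.~Vaish and L.~Xia. Equitable allocations of indivisible chores. AAMAS 2020.
\bibitem{GMT} L.~Gourv\`es, J.~Monnot and L.~Tlilane. Near fairness in matroids. ECAI 2014.
\bibitem{HHSY} H.~Hosseini, V.~P.~HV, A.~Sethia and J.~Yadav. The landscape of almost equitable allocations. arXiv:2511.07395.
\bibitem{HS} H.~Hosseini and A.~Sethia. Equitable allocations of mixtures of goods and chores. arXiv:2501.06799.
\bibitem{Kuhn} H.~W.~Kuhn. Some combinatorial lemmas in topology. \emph{IBM Journal of Research and Development} 4, 1960.
\bibitem{KST} W.~Kulpa, L.~Socha and M.~Turza\'nski. Steinhaus chessboard theorem. \emph{Acta Universitatis Carolinae, Mathematica et Physica} 41, 2000.
\bibitem{MSVV} N.~Misra, C.~Sonar, P.~R.~Vaidyanathan and R.~Vaish. Equitable division of a path. arXiv:2101.09794.
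\end{thebibliography}

\appendix
\section*{Technical Appendix}
\section{Omitted Details of Theorem~\ref{thm:three}}

\begin{lemma}\label{lem:square}
For any valuations and any labeling of a unit square of the grid that satisfies \eqref{eq:violation}, the counterclockwise sum of increments is not positive.
\end{lemma}

\begin{proof}
Let the corners be $p=(s,t)$, $q=(s+1,t)$, $w=(s+1,t+1)$ and $z=(s,t+1)$. The sum is a multiple of $6$ and has four terms, each at most $2$. If it is positive, it equals $6$ and every increment lies in $\{0,1,2\}$.

Two symmetries preserve this situation. Negating all valuations adds $3$ to every label's number. Exchanging agents 1 and 2 reverses the square and maps each number $\lambda$ to $1-\lambda$ modulo $6$. So we may assume that $p$ is labeled $31$ or $12$. Put
\[
a=f_1(s),\qquad a'=f_1(s+1),\qquad b=f_2(t),\qquad b'=f_2(t+1).
\]
Below, the possible labels follow from the bounds on the increments, and the inequalities follow from \eqref{eq:violation}.

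\paragraph{Case 1: $p$ is labeled $31$.}
Then $h(z)>a$. Consequently, if $z$ is labeled $23$ or $21$, then $b>a$. There are three possible labels for $w$.
\begin{itemize}
\item If $w$ has $12$, then $z$ has $23$. This gives $a>b'>h(z)>a$.
\item If $w$ has $13$, then $z$ has $23$ or $21$, so $b>a$. Also, $q$ has $12$ or $32$. The first gives $a>b$, and the second gives $a>h(w)>b$.
\item If $w$ has $23$, then $q$ has $12$, so $a>b$. The label of $z$ is $23$, $21$ or $31$, and hence must be $31$. This gives $b>h(w)>a$.
\end{itemize}

\paragraph{Case 2: $p$ is labeled $12$.}
Then $a>b$. Again there are three possible labels for $w$.
\begin{itemize}
\item If $w$ has $23$, then $z$ has $31$. This gives $b>h(w)>a$.
\item If $w$ has $31$, then $q$ has $23$. This also gives $b>h(w)>a$.
\item If $w$ has $21$, then $b>a'$ and $b'>a$. The label of $q$ is $13$ or $23$, so $h(w)<\max\{a',b\}=b$. The label of $z$ is $31$ or $32$, so $h(w)>\min\{a,b'\}=a$.
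\end{itemize}
Every case is contradictory.
\end{proof}

\end{document}
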